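# How Many Precedence Constraints Does It Take to Beat a Factor of 2 on a Single Machine?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the relaxations of $1|prec|\sum w_jC_j$ that keep a subset of the precedence constraints, possibly including implied ones, and solve the resulting instance exactly. A forest of constraints always gives the optimum within a factor of 2. For every $\varepsilon>0$ we construct instances with at most $n$ jobs on which no set of $n^{1+c/\log\log n}$ constraints gives a factor below $2-\varepsilon$, where $c=c(\varepsilon)>0$. On these instances, the linear ordering relaxation of Potts keeps a gap of $2-\varepsilon$ after adding every completion time inequality that is valid for some union of $n^{c/\log\log n}$ forests of constraints. We also prove upper bounds. With $n\ln^a n$ constraints, for fixed $a\ge2$, the worst-case factor is $2-(\log n)^{-1/2+o(1)}$. With $n^{1+\gamma}$ constraints, for fixed $0<\gamma\le1$, it is at most $2-\Omega(\gamma)$.

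## 1 Introduction

An instance of $1|prec|\sum w_jC_j$ consists of $n$ jobs, with processing times $p_j$ and weights $w_j$, and a partial order $\prec$. The jobs must be sequenced on one machine so that $i$ comes before $j$ whenever $i\prec j$. The cost to be minimized is $\sum_jw_jC_j$, where $C_j$ is the time at which job $j$ finishes.

A ratio of 2 can be reached by linear programming [15, 7], or by the decomposition of Sidney [25], as shown by Chekuri and Motwani [6] and by Margot, Queyranne and Wang [17]. The problem is a special case of vertex cover [9, 2], which yields better ratios for restricted orders [3]. Bansal and Khot [5] showed that 2 is optimal for polynomial time algorithms under a variant of the Unique Games Conjecture.

Chekuri and Motwani also used a bipartite expander to prove that the linear ordering relaxation of Potts [19] has integrality gap $2-o(1)$, and they singled out the role of expansion for further study. Schulz and Uhan [24] extended this gap to almost all 0–1 bipartite instances. Random instances have a weakness, however: a constant number of constraints per job already forces almost the whole optimum. This raises the question of whether a few constraints always account for substantially more than half of the optimum. Hardness results do not answer it, since the sparse instance may itself be hard to solve.

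Let $\Gamma(n,D)$ be the worst-case ratio between the optimum and the best lower bound obtained by keeping $Dn$ of the pairs $i\prec j$. The argument of [6] readily gives $\Gamma(n,1)\le2$. Our main result is that far more constraints do essentially no better: for every $\varepsilon>0$ there is $c>0$ such that, for large $n$,
$$\Gamma\big(n,\,n^{c/\ln\ln n}\big)\ge2-\varepsilon .$$
The instances are explicit expanders that have no sparse subgraph with comparable expansion. More generally, for large $n$ and $\ln^2n\le D\le n$, we prove
$$\Omega\Big(\frac1{\sqrt{\ln n}}+\frac{\ln D}{\ln n}\Big)\ \le\ 2-\Gamma(n,D)\ \le\ O\Big(\ln\ln n\,\sqrt{\frac{\ln D}{\ln n}}\Big).\tag{1}$$
For polylogarithmic $D$ the two sides agree up to a power of $\ln\ln n$. The left inequality asserts only that a good set of constraints exists, and not that it can be found efficiently.

The construction has two further consequences. First, the gap of Potts's relaxation remains $2-\varepsilon$ when the completion times must lie, simultaneously, in the exact scheduling polytope of every union of $n^{c/\ln\ln n}$ forests of constraints. Second, 2 is a threshold for deterministic algorithms that learn constraints by proposing a schedule and being told of one violation. For 0–1 data, $O(n\log n)$ proposals suffice for ratio 2, while ratio $2-\varepsilon$ requires $n^{1+\Omega(1/\log\log n)}$. Neither consequence needs a complexity assumption.

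To our knowledge $\Gamma$ has not been studied before. The closest work concerns Ruzsa–Szemerédi graphs [23], whose edges split into large induced matchings. Fischer et al. [11] built such graphs, with $n^{\Omega(1/\log\log n)}$ matchings of linear size, from nearly orthogonal directions in a grid. Goel, Kapralov and Khanna [13] related these graphs to subgraphs that approximately preserve the matching size between *all* pairs of vertex sets. Our subgraph has to preserve only one number, so a lower bound must exclude every good schedule of the full instance. For this we combine the grid idea of [11] with concentration of measure, in the manner of geometric gap instances such as [10], and with random projection as used for vertex expansion in [16].

Fomin et al. [12] beat the factor $d$ for $d$-Hitting Set using oracle calls on sampled instances of size $k^{1+\gamma}$, where $k$ bounds the solution size. They also linked ratio $1+\varepsilon$ for vertex cover to Ruzsa–Szemerédi graphs. Those results do not bound $\Gamma$, because the vertex cover graph of a scheduling instance can have $\Theta(n^2)$ vertices. In Section 5.1 we prove a similar link for scheduling.

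## 2 Preliminaries and Notation

Let $V$ be the set of jobs. Processing times and weights are nonnegative, and schedules have no idle time. We write $p(S)$ and $w(S)$ for sums over $S\subseteq V$, and $i\preceq j$ if $i\prec j$ or $i=j$. From here on, constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

**Definition 1** *A* constraint *is a pair $(i,j)$ with $i\prec j$, and $E$ is the set of all constraints. For $H\subseteq E$, $\mathrm{OPT}(H)$ is the least cost of a schedule that respects $H$, and $\mathrm{OPT}=\mathrm{OPT}(E)$. We call $H$ a* forest *if it has no undirected cycle.*

**Definition 2** *For $D\ge1$, $\Gamma(n,D)$ is the least $\gamma$ such that every instance with at most $n$ jobs has a set $H\subseteq E$ with $|H|\le Dn$ and $\mathrm{OPT}\le\gamma\,\mathrm{OPT}(H)$.*

A set of jobs is *closed* if it contains all predecessors of its members. The *rank* of a nonempty set $S$ is $p(S)/w(S)$.

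**Definition 3** *A* block *is an instance with positive data in which $p(V)=w(V)=1$ and $w(S)\le p(S)$ for every closed set $S$.*

Every schedule of a block costs at most 1. In proving upper bounds on $\Gamma$ we may assume positive data, since there are finitely many sets $H$ and each $\mathrm{OPT}(H)$ is continuous in $(p,w)$.

Besides standard probabilistic inequalities, we use the following results.

**Fact 1** (Sidney [25]; see [6, Theorem 1]) *For positive data, if $S$ is a closed set of minimum rank, then some optimal schedule begins with an optimal schedule of $S$.*

**Fact 2** *If measurable sets $S,T\subseteq[0,1]^d$ are at Euclidean distance at least $r$, then $\mathrm{vol}(S)\,\mathrm{vol}(T)\le e^{-\pi r^2/2}$.*

For the standard Gaussian measure the corresponding bound is $e^{-r^2/4}$ [18]. Fact 2 follows by applying the normal distribution function to each coordinate, a map with Lipschitz constant $1/\sqrt{2\pi}$.

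**Fact 3** (Arora, Rao and Vazirani [4]) *For every $a>0$ there is $b>0$ with the following property. Suppose the squared distances among unit vectors $v_1,\dots,v_M$ satisfy the triangle inequality and have average at least $a$. Then there are index sets $S,T$, each of size at least $bM$, with $\|v_i-v_j\|^2\ge b/\sqrt{\ln M}$ for all $i\in S$ and $j\in T$.*

## 3 A Forest Gives a Factor of 2

This section restates the lower bound of [6] in a form that shows which constraints it uses.

**Lemma 1** *In a block there is a random pair of jobs $(I,J)$ such that $I\preceq J$, $I$ has distribution $p$, and $J$ has distribution $w$. There is also a forest $F\subseteq E$ such that the instance with constraints $F$ is a block, and every schedule respecting $F$ satisfies*
$$\sum_jw_jC_j\ \ge\ \sum_jp_jC_j\ =\ \frac12+\frac12\sum_jp_j^2.\tag{2}$$

**Proof:** For $T\subseteq V$, let $S$ be the smallest closed set containing $T$. Then $w(T)\le w(S)\le p(S)$. This is Hall's condition for transporting $p$ to $w$ along pairs $i\preceq j$, so $(I,J)$ exists.

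In particular there is a nonnegative flow on $E$ with net inflow $w_j-p_j$ at each job $j$. Let $f$ be an extreme point of the set of such flows. Its support $F$ is a forest, and for every $x\in\mathbb R^V$,
$$\sum_j(w_j-p_j)x_j=\sum_{(i,j)\in F}f_{ij}(x_j-x_i).$$
Taking $x$ to be the indicator of a set $S$ closed under $F$ gives $w(S)\le p(S)$. Taking $x=C$ gives the inequality in (2). The equality in (2) holds for every ordering, because $p(V)=1$. □

Given an instance with positive data, repeatedly remove a closed set of minimum rank. This produces parts $V_1,\dots,V_s$ with ranks $r_1\le\dots\le r_s$. Each part becomes a block when its processing times and weights are scaled, and scaling does not change cost ratios. Let $F_i$ be the forest that Lemma 1 gives for $V_i$.

**Lemma 2** *Let $\gamma\ge1$. For each $i$, let $H_i\supseteq F_i$ be a set of constraints within $V_i$ such that the optimum of $V_i$ is at most $\gamma$ times its optimum under $H_i$. Then $\mathrm{OPT}\le\gamma\,\mathrm{OPT}(H)$ for $H=\bigcup_iH_i$.*

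**Proof:** A set $S$ closed under $H$ satisfies $p(S\cap V_l)\ge r_l\,w(S\cap V_l)$ for all $l$. Hence $V_i$ has minimum rank among the subsets of $V_i\cup\dots\cup V_s$ that are closed under $H$. By Fact 1, each of $\mathrm{OPT}$ and $\mathrm{OPT}(H)$ is the sum of the corresponding optima of the parts, plus the common term $\sum_{i<l}p(V_i)w(V_l)$. □

Taking $H_i=F_i$ and using (2), we obtain the following.

**Theorem 1** *Every instance has a forest $F\subseteq E$ with $\mathrm{OPT}\le2\,\mathrm{OPT}(F)$. In particular $\Gamma(n,1)\le2$.*

## 4 An Expander That Cannot Be Sparsified

Let $n$ be large, let $0<\alpha\le1/e$, and put
$$d=\lfloor\ln n/\ln\ln n\rfloor,\qquad R=3\sqrt{\ln(1/\alpha)}.$$
Cut $[0,1]^d$ into congruent boxes by dividing each of the first $d-1$ axes into $d$ equal intervals and the last into $\lfloor n/(2d^{d-1})\rfloor$ equal intervals. Since $2d^d\le n$, every axis has at least $d$ intervals, so each box has diameter at most 1. Let $X$ be the set of box centers and let $N=|X|$. Then $n/4\le N\le n/2$.

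**Definition 4** *The instance $G(n,\alpha)$ has two jobs for each $x\in X$. Job $a_x$ has processing time 1 and weight 0, and job $b_x$ has processing time 0 and weight 1. The constraints are $a_x\prec b_y$ for all $x,y$ with $\|x-y\|\le R$.*

**Lemma 3** *For $G(n,\alpha)$ we have $\mathrm{OPT}\ge(1-\alpha)^2N^2$.*

**Proof:** Fix a feasible schedule. Let $B$ consist of its first $\lceil\alpha N\rceil$ $b$-jobs, and let $A$ consist of the $a$-jobs that come after all of $B$. No constraint joins $A$ to $B$, so the two corresponding unions of boxes are at distance at least $R-1\ge2\sqrt{\ln(1/\alpha)}$. Fact 2 gives $|A||B|\le\alpha^2N^2$, and therefore $|A|\le\alpha N$.

The last job of $B$ and all later $b$-jobs thus finish at time $(1-\alpha)N$ or later. There are at least $(1-\alpha)N$ such jobs. □

We next show that a sparse set of constraints allows the jobs to be swept in a random direction. For $D\ge1$ put
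$$q=\frac\alpha D,\qquad\eta=R\sqrt{\frac{2\ln(1/q)}d},\qquad\beta=\alpha+\sqrt{\frac{\ln(1/\alpha)\ln(D/\alpha)}d}.$$
Note that $1/\sqrt d\le\eta=O(\beta)$. Choose $u$ uniformly from $\{\pm1/\sqrt d\}^d$ and let $\varphi(x)=\langle u,x\rangle$.

**Lemma 4** *If $\|x-y\|\le R$, then $\Pr[\varphi(x)>\varphi(y)+\eta]\le q$. For every $u$ and every $y\in X$, at most $O(\beta)N$ points $x\in X$ satisfy $|\varphi(x)-\varphi(y)|\le\eta$.*

**Proof:** Hoeffding's inequality bounds the probability by $\exp(-\eta^2d/(2R^2))=q$.

Now fix $u$ and let $x$ be uniform in $X$. The coordinates of $x$ are independent, lie in $[0,1]$, and have variance at least $1/16$. By the Berry–Esseen theorem, the distribution function of $\varphi(x)$ is within $O(1/\sqrt d)$ of that of a normal variable with variance at least $1/16$. An interval of length $2\eta$ therefore has probability $O(\eta+1/\sqrt d)=O(\beta)$. □

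**Lemma 5** *Let $H\subseteq E$. Charge each constraint of $H$ to one of its two jobs, and let $c_j$ be the number charged to $j$. There is a random schedule respecting $H$ in which every job $j$ satisfies*
$$\big|\mathbf E\,C_j-N/2\big|\ \le\ O(\beta)N+q|H|+q\,c_jN.$$

**Proof:** Give $a_x$ the key $\varphi(x)$ and $b_y$ the key $\varphi(y)+\eta$. Call $(a_x,b_y)\in H$ *bad* if the key of $a_x$ exceeds that of $b_y$. Call a job *displaced* if a bad constraint is charged to it.

Schedule the displaced $a$-jobs first and the displaced $b$-jobs last. In between, sort the other jobs by key, breaking ties in favor of $a$-jobs. A constraint of $H$ with a displaced job is respected. Any other constraint of $H$ is not bad, so it is respected too.

Let $Z$ be the number of displaced $a$-jobs. By Lemma 4, $\mathbf EZ\le q|H|$, and job $j$ is displaced with probability at most $qc_j$. For $y\in X$ define
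$$T_y=|\{x:\varphi(x)<\varphi(y)\}|+\tfrac12|\{x:\varphi(x)=\varphi(y)\}|.$$
Since $u$ and $-u$ have the same distribution, $\mathbf ET_y=N/2$.

Let $j$ be $a_y$ or $b_y$, and suppose that $j$ is not displaced. Every $a_x$ with $\varphi(x)<\varphi(y)$ comes before $j$. Every $a_x$ that comes no later than $j$ is displaced or has $\varphi(x)\le\varphi(y)+\eta$. So Lemma 4 gives $|C_j-T_y|\le O(\beta)N+Z$. If $j$ is displaced, we still have $|C_j-T_y|\le N$. Taking expectations completes the proof. □

**Theorem 2** *In $G(n,\alpha)$, every $H\subseteq E$ with $|H|\le Dn$ satisfies $\mathrm{OPT}\ge(2-O(\beta))\,\mathrm{OPT}(H)$. Consequently:*

*(a) For every $\varepsilon>0$ there is $c>0$ such that $\Gamma(n,n^{c/\ln\ln n})\ge2-\varepsilon$ for all large $n$.*

*(b) For large $n$ and $D\ge\ln n$, we have $\Gamma(n,D)\ge2-O\big(\ln\ln n\sqrt{\ln D/\ln n}\big)$.*

**Proof:** Sum the bound of Lemma 5 over the $b$-jobs. Since $q|H|\le4\alpha N$, we get
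$$\mathrm{OPT}(H)\le N^2/2+O(\beta)N^2+2q|H|N=(1/2+O(\beta))N^2.$$
Together with Lemma 3, this proves the first statement.

For (a), with $\alpha$ fixed and $D=n^{c/\ln\ln n}$, the parameter $\beta$ tends to $\alpha+\sqrt{c\ln(1/\alpha)}$. Choose $\alpha$ small and then $c$ small. For (b), take $\alpha=1/\ln n$, so that $\ln(D/\alpha)\le2\ln D$. □

Random expanders, on which the example in [6] is based, behave differently. Suppose each $b$-job draws its predecessors independently and uniformly, and keep only its first $k=\lceil2/\alpha^2\rceil$ draws. The kept constraints form $k$ forests. The probability that some $\alpha N$ of the $b$-jobs miss some $\alpha N$ of the $a$-jobs is at most $4^N(1-\alpha)^{k\alpha N}=o(1)$. So with high probability these $k$ forests alone force the bound of Lemma 3.

### 4.1 Integrality Gap of a Strengthened Linear Ordering Relaxation

Potts's relaxation has a variable $\delta_{ij}\ge0$ for each ordered pair of distinct jobs. It minimizes $\sum_jw_jC_j$ subject to
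$$\delta_{ij}+\delta_{ji}=1,\qquad\delta_{ij}+\delta_{jk}+\delta_{ki}\le2,\qquad\delta_{ij}=1\ \text{ if }i\prec j,\qquad C_j=p_j+\sum_{i\ne j}\delta_{ij}p_i.$$

**Definition 5** *Let $Q(H)$ be the convex hull of the completion time vectors of the schedules that respect $H$. For an integer $D\ge1$, $\mathrm{LP}_D$ is Potts's relaxation with the added requirement that $C\in Q(H)$ for every $H\subseteq E$ that is a union of $D$ forests.*

Thus $\mathrm{LP}_D$ includes all valid inequalities in the completion times for these subinstances, whether or not they belong to a known family such as those of [21]. By the preceding remark, a constant $D$ nearly closes the gap on random expanders.

**Theorem 3** *The integrality gap of $\mathrm{LP}_D$ on $G(n,\alpha)$ is at least $2-O(\beta)$. In particular, for every $\varepsilon>0$ there are $\alpha,c>0$ such that the gap is at least $2-\varepsilon$ for all large $n$ and all $D\le n^{c/\ln\ln n}$.*

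**Proof:** Let $H$ be a union of $D$ forests. Root each tree and charge each constraint to its child end. Then $c_j\le D$ and $|H|\le2DN$. Lemma 5 gives $\bar C\in Q(H)$ with
$$\big|\bar C_j-(N+1)/2\big|\le\theta N\quad\text{for all }j,$$
where $\theta=O(\beta)$ does not depend on $H$ and $\theta N\ge1$. We may assume $\theta\le1/12$, since otherwise there is nothing to prove.

*The fractional solution.* Set $\delta_{ij}=1/2$ for two $a$-jobs or two $b$-jobs. Set $\delta_{a_xb_y}=1$ if $a_x\prec b_y$ and $\delta_{a_xb_y}=1/2+6\theta$ otherwise, and put $\delta_{b_ya_x}=1-\delta_{a_xb_y}$.

A directed triangle on jobs of one kind has sum $3/2$. Any other directed triangle has a step within one kind, of value $1/2$, and a step from a $b$-job to an $a$-job, of value at most $1/2$. So $\delta$ is feasible for Potts's relaxation. Its completion times $C^*$ satisfy
$$C^*_{a_x}=\frac{N+1}2,\qquad\Big(\frac12+6\theta\Big)N\le C^*_{b_y}\le\min\Big\{N,\ \Big(\frac12+6\theta\Big)N+\deg(y)\Big\},$$
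where $\deg(y)$ is the number of predecessors of $b_y$.

By Lemma 4, each predecessor $a_x$ has $|\varphi(x)-\varphi(y)|\le\eta$ with probability at least $1-2q\ge1/4$. The second part of that lemma then gives $\deg(y)=O(\beta)N$. Hence the solution has value $(1/2+O(\beta))N^2$.

*Membership in $Q(H)$.* Put $e_x=\bar C_{a_x}-(N+1)/2$. The $a$-jobs always finish at the times $1,\dots,N$, so $\sum_xe_x=0$. Let $z_x=(N+1)/2-e_x/(4\theta)$. For $S\subseteq X$ of size $s$,
$$\sum_{x\in S}z_x\ \ge\ \frac{s(N+1)}2-\frac N4\min\{s,N-s\}\ \ge\ \frac{s(s+1)}2,$$
with equality for $S=X$. These conditions describe the convex hull of the permutations of $(1,\dots,N)$ [22]. Therefore the vector $C'$ that equals $z$ on the $a$-jobs and $N$ on the $b$-jobs is an average of schedules that put all $a$-jobs first. In particular $C'\in Q(H)$.

The vector $(\bar C+4\theta C')/(1+4\theta)$ also lies in $Q(H)$. It agrees with $C^*$ on the $a$-jobs and is at most $(1/2+6\theta)N$ on the $b$-jobs. Moving a $b$-job to the end of a schedule preserves feasibility and changes no other completion time. By doing this with a suitable probability for each $b$-job, we raise its coordinate to exactly $C^*_{b_y}$.

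Thus the single vector $C^*$ lies in $Q(H)$ for every such $H$, and Lemma 3 gives the gap. The parameters $\alpha$ and $c$ are chosen as in Theorem 2(a). □

### 4.2 Generating Constraints on Demand

Suppose an algorithm knows $p$ and $w$ but not $\prec$. A *query* is an ordering of the jobs. The answer either confirms that the ordering is feasible or names an arbitrary constraint that it violates. The algorithm may compute without limit and must output a feasible schedule.

**Theorem 4** *For integer data bounded by $U$, a deterministic algorithm achieves ratio 2 with $O(n\log(nU))$ queries. For every $\varepsilon>0$ there is $c>0$ such that, for large $n$, every deterministic algorithm with ratio $2-\varepsilon$ needs more than $n^{1+c/\ln\ln n}$ queries in the worst case on instances with at most $n$ jobs and 0–1 data.*

**Proof:** For the lower bound, choose $\alpha$ and $c$ as in Theorem 2(a) for $\varepsilon/2$, and run the algorithm on $G(n,\alpha)$. Let $H$ be the set of constraints returned. The output is feasible, so it costs at least $\mathrm{OPT}$. All answers are also valid for the instance whose only constraints are $H$, and on that instance they lead to the same output. Hence $\mathrm{OPT}\le(2-\varepsilon)\mathrm{OPT}(H)$, which forces $|H|>n^{1+c/\ln\ln n}$.

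For the upper bound we combine the center of gravity method with rounding by sorting, as in [15]. Assume $W=w(V)\ge1$, and start with the convex body
$$K=\Big\{x\in[0,p(V)+1]^V:\ \sum_{j\in S}p_jx_j\ge p(S)^2/2\ \text{ for all }S\subseteq V\Big\}.$$
Let $z$ be the centroid of the current body, and query the jobs sorted by $z_j$. The inequality for the prefix ending at $j$ shows that this schedule has $C_j\le2z_j$.

If $(i,j)$ is returned, then $z_i\ge z_j$, and we keep the part of the body with $x_i-x_j\le z_i-z_j$. If the schedule is feasible, we keep the part with $w\cdot x\le w\cdot z$. Either cut passes through the centroid, so it leaves at most a fraction $1-1/e$ of the volume [14].

Fix an optimal schedule and let $x^*_j$ be the midpoint of job $j$ in it. Then $x^*\in K$. Let $T$ consist of the points $x^*+y$ where $y\in[0,1/(4W)]^V$ is nondecreasing along that schedule. The set $T$ lies in $K$, has volume $(4W)^{-n}/n!$, and is untouched by cuts of the first kind.

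After $O(n\log(nU))$ queries the body has smaller volume than $T$, so a cut of the second kind has removed a point of $T$. At that step $w\cdot z<\mathrm{OPT}+1/4$, and the queried schedule was feasible with cost less than $2\,\mathrm{OPT}+1/2$. Costs are integers, so the cheapest feasible query is a 2-approximation. □

## 5 What More Constraints Can Achieve

We now prove the left inequality of (1). The idea is that if every sparse relaxation has a cheap schedule, then some distribution on cheap schedules violates each constraint only rarely. From such a distribution we build a good feasible schedule.

Say that $f:V\to\mathbb R$ *violates* $(i,j)\in E$ if $f(i)>f(j)$. The first lemma is a standard sampling argument (compare [8, 12]).

**Lemma 6** *Let $\Phi$ be a finite set of functions on $V$ and let $s\ge1$ be an integer. At least one of the following holds.*

*(i) Some $H\subseteq E$ with $|H|\le s$ contains, for each $f\in\Phi$, a constraint that $f$ violates.*

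*(ii) Under some distribution on $\Phi$, every constraint is violated with probability at most $(\ln|\Phi|)/s$.*

**Proof:** We may assume that $\Phi$ and $E$ are nonempty. If (ii) fails, the minimax theorem gives a distribution on $E$ under which each $f$ violates a random constraint with probability greater than $(\ln|\Phi|)/s$. Draw $s$ constraints independently. A given $f$ violates none of them with probability less than $1/|\Phi|$, so (i) follows from the union bound. □

In a block, let $(I,J)$ be as in Lemma 1, and let $I'$ be an independent job with distribution $p$.

**Lemma 7** *In a block, let $\Delta>0$ and let $g:V\to\mathbb R$ satisfy $g(i)\le g(j)+\Delta$ whenever $i\prec j$. Then*
$$1-\mathrm{OPT}\ \ge\ \tfrac12\Pr\big[|g(I)-g(I')|>2\Delta\big]-\frac{\mathbf E|g(J)-g(I)|}\Delta.\tag{3}$$

**Proof:** Let $g'(j)=\max_{i\preceq j}g(i)$, so that $g\le g'\le g+\Delta$. Sorting by $g'$, with ties broken consistently with $\prec$, gives a feasible schedule. Its cost is $1-\Pr[I'\text{ comes strictly after }J]$.

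Job $I'$ comes strictly after $J$ if $g(I')>g(I)+2\Delta$ and $g(J)\le g(I)+\Delta$. By symmetry, the first event has the probability given by the first term of (3). Markov's inequality bounds the probability that the second event fails. □

**Theorem 5** *For large $n$ and $\ln^2n\le D\le n$,*
$$\Gamma(n,D)\le2-\Omega\Big(\frac1{\sqrt{\ln n}}+\frac{\ln D}{\ln n}\Big).$$

**Proof:** Put $\lambda=c\max\{1/\sqrt{\ln n},\ \ln D/\ln n\}$, where $c\le1/32$ is a small absolute constant chosen at the end. Consider a block with $k\le n$ jobs and forest $F$. By Lemma 2, it suffices to find at most $Dk$ constraints, including $F$, that give ratio at most $2-2\lambda$.

Let $\Phi$ consist of the completion time vectors of the schedules that respect $F$ and cost at most $1/2+\lambda$. Then $|\Phi|\le n^k$. Apply Lemma 6 with $s=\lfloor(D-1)k\rfloor\ge Dk/2$. In case (i), $\mathrm{OPT}(F\cup H)>1/2+\lambda$, so the ratio is at most $2/(1+2\lambda)\le2-2\lambda$.

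In case (ii) there is a random $C\in\Phi$ that violates each constraint with probability at most $\xi=2\ln n/D$. For large $n$ we have $\xi\le2/\ln n\le\lambda$. We will show that $\mathrm{OPT}\le1-c_0$ for an absolute constant $c_0>0$. Then $F$ alone gives ratio at most $2-2c_0$, which is enough when $c\le c_0$.

Define $m(i)=\mathbf EC_i$ and $\rho(i,j)=\mathbf E|C_i-C_j|$. Completion times lie in $[0,1]$, so
$$\rho(i,j)\le m(j)-m(i)+2\xi\qquad\text{whenever }i\preceq j.\tag{4}$$
By (2) and the definition of $\Phi$, $\sum_j(w_j-p_j)m(j)\le\lambda$. Averaging (4) over $(I,J)$ gives
$$\mathbf E\,\rho(I,J)\le3\lambda.\tag{5}$$
Also by (2), $\sum_jp_j^2\le2\lambda$, so every $p_j$ is at most $1/4$. In any schedule, the jobs that finish within $1/8$ of a given time therefore have total length at most $1/2$. Hence
$$\mathbf E\,\rho(I,I')\ge1/16.\tag{6}$$

*Case 1: $\ln D\le\sqrt{\ln n}$, so that $\lambda=c/\sqrt{\ln n}$.* Here we adapt the use of Fact 3 for directed cuts in [1]. Let $\tau$ be uniform in $[0,1]$ and independent of $C$. Let $v_i$ be the random variable that is $1$ if $C_i\le\tau$ and $-1$ otherwise. These are unit vectors in $L_2$, and $\|v_i-v_j\|^2=4\rho(i,j)$.

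Take $\lfloor100np_i\rfloor$ copies of $v_i$, which makes between $99n$ and $100n$ vectors in all. The distribution they induce on the jobs is at most $2p$ and is within total variation distance $1/100$ of $p$. By (6), the average of $\rho$ over pairs of copies is at least $1/16-2/100>1/25$. Fact 3 now gives an absolute constant $c_1>0$ and sets of jobs $S,T$ with $p(S),p(T)\ge c_1$ and
$$\rho(i,i')\ge3\Delta\quad(i\in S,\ i'\in T),\qquad\text{where }\Delta=\frac{c_1}{3\sqrt{\ln n}}.$$

Let $h(j)=\min_{i\in S}\rho(i,j)$ and $g_\pm=m\pm h$. Both $m$ and $h$ are 1-Lipschitz with respect to $\rho$. So (5) gives $\mathbf E|g_\pm(J)-g_\pm(I)|\le6\lambda$. For $i\prec j$ and large $n$, (4) gives $g_\pm(i)-g_\pm(j)\le2\xi\le\Delta$.

For $i\in S$ and $i'\in T$, the function $g_+-g_-=2h$ changes by at least $6\Delta$ between $i$ and $i'$. Hence one of $g_+,g_-$ changes by at least $3\Delta$. For one of the two functions, the probability in (3) is therefore at least $c_1^2/2$. Lemma 7 yields
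$$1-\mathrm{OPT}\ge c_1^2/4-18c/c_1.\tag{7}$$

*Case 2: $\ln D>\sqrt{\ln n}$, so that $\lambda=c\ln D/\ln n$.* Put $\Delta=\lceil12\ln n/\ln D\rceil$ and $K=2^{14}\Delta^2$, and let $g$ be the sum of $K$ independent copies of $C$. Since $K=O(\ln n)$ and $D>e^{\sqrt{\ln n}}$, we have $K\xi\le D^{-1/4}$ for large $n$. A given constraint is violated by at least $\Delta$ of the copies with probability at most $(K\xi)^\Delta\le n^{-3}$. So $g$ satisfies the hypothesis of Lemma 7 with probability at least $1-1/n$.

By (6), $\rho(I,I')\ge1/32$ with probability at least $1/32$. Fix jobs $i,i'$ with $\rho(i,i')\ge1/32$. Let $\mu$ and $\sigma^2$ be the mean and variance of $C_i-C_{i'}$, so that $\mu^2+\sigma^2\ge2^{-10}$. For $Z=g(i)-g(i')$ we have
$$M:=\mathbf EZ^2=K\sigma^2+K^2\mu^2\ge16\Delta^2.$$
Since $|C_i-C_{i'}-\mu|\le2$,
$$\mathbf EZ^4\le8\big(K^4\mu^4+3K^2\sigma^4+4K\sigma^2\big)\le8(3M^2+4M)\le32M^2.$$
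The Paley–Zygmund inequality gives $\Pr[|Z|>2\Delta]\ge\Pr[Z^2>M/4]\ge1/64$.

Averaged over $g$, the first term of (3) is thus at least $2^{-12}$. By (5), the average of the second term is at most $3\lambda K/\Delta\le39\cdot2^{14}c$. The right side of (3) never exceeds 1, and $1-\mathrm{OPT}\ge0$. Allowing for the event that Lemma 7 does not apply, we obtain
$$1-\mathrm{OPT}\ge2^{-12}-39\cdot2^{14}c-1/n.\tag{8}$$

Let $c_0=\min\{c_1^2/8,\,2^{-13}\}$. For small enough $c\le c_0$ and large $n$, the right sides of (7) and (8) are both at least $c_0$. □

Theorems 2(b) and 5 together prove (1).

### 5.1 Ratios Close to 1

For $r>0$, let $\mathrm{RS}(N,r)$ be the largest $t$ such that some bipartite graph with at most $N$ vertices on each side is an edge-disjoint union of $t$ induced matchings, each of size at least $r$. The next theorem is a scheduling counterpart of the connections in [13, 12].

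**Theorem 6** *Let $L\ge2$ be an integer and let $t=\mathrm{RS}(2n,\,n/(2L^2))+1$. Then $\Gamma(n,\,1+16t\lceil\ln L\rceil)\le1+4/L$.*

**Proof:** By Lemma 2 it suffices to treat a block with $k\le n$ jobs and forest $F$. For each ordering of the jobs with cost less than $\mathrm{OPT}-2/L$, put the function $f(j)=\lceil LC_j\rceil$ into $\Phi$. Then $|\Phi|\le L^k$. Apply Lemma 6 with $s=16tk\lceil\ln L\rceil$. In case (i),
$$\mathrm{OPT}(F\cup H)\ge\max\{1/2,\ \mathrm{OPT}-2/L\},$$
which gives the claimed ratio. It remains to exclude case (ii), in which each constraint is violated with probability at most $1/(16t)$.

Form a bipartite graph with $\lceil np_j\rceil$ left copies and $\lceil nw_j\rceil$ right copies of each job $j$. Each side has at most $2n$ vertices. Join every left copy of $i$ to every right copy of $j$ when $i\prec j$. For $f\in\Phi$ and $1\le\ell\le L$, let $E(f,\ell)$ be the set of edges whose jobs satisfy $f(i)>\ell\ge f(j)$.

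We claim that for each $f\in\Phi$, some $E(f,\ell)$ contains a matching of size at least $n/L^2$. Otherwise, by König's theorem, at most $n/L$ vertices cover all of these sets. Let $A$ be the set of jobs with all left copies in the cover, and $B$ the set of jobs with all right copies in it. Then $p(A)+w(B)\le1/L$, and every constraint $(i,j)$ violated by $f$ has $i\in A$ or $j\in B$.

For $\ell=1,\dots,L$ in turn, schedule the jobs $j\notin B$ with $f(j)\le\ell$ and their predecessors, skipping those already scheduled. Then schedule the remaining jobs. The jobs of the first $\ell$ rounds lie in $\{f\le\ell\}\cup A$, so they finish by time $\ell/L+p(A)$. This feasible schedule costs at most
$$\sum_jw_jf(j)/L+p(A)+w(B)<(\mathrm{OPT}-2/L)+1/L+1/L,$$
which is impossible. The claim follows.

Draw $f_1,\dots,f_{2t}$ independently from the distribution in (ii), and take the matchings $M_a\subseteq E(f_a,\ell_a)$ given by the claim. Delete from $M_a$ every edge whose constraint is violated by some $f_b$ with $b\ne a$. The expected fraction deleted is at most $1/8$, so $M_a$ keeps at least half of its edges with probability at least $3/4$. In some outcome this happens for at least $t$ of the matchings.

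Any edge between two vertices of $M_a$ lies in $E(f_a,\ell_a)$, so it has been deleted from all the other matchings. The $t$ surviving matchings are therefore edge-disjoint and induced in their union. This contradicts the definition of $t$. □

For fixed $\kappa>0$ we have $\mathrm{RS}(N,\kappa N)=o(N)$ [23]. Hence, for every fixed $\varepsilon>0$, some $o(n^2)$ constraints always give ratio $1+\varepsilon$. In the other direction, the densest published constructions with matchings of linear size have $N^{\Theta(1/\log\log N)}$ matchings [11]; see [20]. By Theorem 6, extending Theorem 2(a) to $D=n^{\omega(1/\log\log n)}$ would improve on them, even with $2-\varepsilon$ replaced by any constant greater than 1.

## 6 Conclusions

The lower bound behind the 2-approximation of [6] uses only a forest of constraints. For general instances, no bound derived from $n^{1+o(1/\log\log n)}$ constraints improves the factor by a constant, whereas $n^{1+\gamma}$ constraints suffice for every fixed $\gamma>0$.

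We have not located the transition inside this range, and the two sides of (1) do not meet for intermediate values of $D$. The lower bound in Theorem 4 is for deterministic algorithms. It remains open whether a randomized algorithm that may err can reach a constant ratio below 2 with $n\,\mathrm{polylog}\,n$ queries.
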